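# The Resolvent Complexity of Common Solutions of Monotone Inclusions and Equilibrium Problems in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast deterministic methods can approximate a common zero of two maximal monotone operators on $L_p(0,1)$, $1<p<\infty$, from the resolvents $(J+rS)^{-1}J$. Suppose that a common zero of norm at most $R$ exists and that the resolvent parameters are at most $r$, where $r\ge1$. Up to constants depending on $p$, the worst-case number of resolvent calls needed for a residual $\varepsilon\le R/100$ is
$$\Big(\frac R\varepsilon\Big)^{\max\{1,\,2p/(p+2)\}}+\frac{R^2}{r\varepsilon^2}.$$
The lower bounds cover every inertial rule, and they hold when the second operator comes from a generalized mixed equilibrium problem. The second term is a lower bound in every infinite-dimensional uniformly convex and uniformly smooth space. The upper bound is attained by a shrinking projection algorithm and can be combined with strong convergence.

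*Keywords:* Maximal monotone operators, Generalized mixed equilibrium problems, Inertial algorithms, Generalized projection, Oracle complexity

## 1. Introduction

Inertial terms and large proximal parameters are two common devices for speeding up resolvent algorithms. This paper determines how much they can achieve when two problems must be solved simultaneously.

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. The resolvent of a maximal monotone operator $S\subset E\times E^*$ is $J^S_r=(J+rS)^{-1}J$, $r>0$. Given two such operators, we seek a point of
$$\Omega=S_1^{-1}0\cap S_2^{-1}0\neq\emptyset. \tag{1}$$
One of them may encode a generalized mixed equilibrium problem on a closed convex set $C$, which asks for $x\in C$ with
$$\Gamma(x,y):=\Psi(x,y)+\langle y-x,\Phi x\rangle+\varphi(y)-\varphi(x)\ge0\qquad\forall y\in C. \tag{2}$$

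Solodov and Svaiter [1] forced strong convergence of the proximal point algorithm by projecting onto half-spaces. Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method. In 2022, Umar, Kabir and Haruna [3] treated an operator $S$ together with (2), whose resolvent is denoted by $T_r$, by the scheme
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n=T_{r_n}J^{-1}\big(\beta_nJw_n+(1-\beta_n)JJ^S_{r_n}w_n\big),\\ C_{n+1}=\{z\in C_n:G(z,Jz_n)\le G(z,Jw_n)\},\\ x_{n+1}=\Pi^f_{C_{n+1}}x_0.\end{cases} \tag{3}$$
Here $G(y,u)=\|y\|^2-2\langle y,u\rangle+\|u\|^2+2\sigma f(y)$, with $\sigma>0$ and $f:E\to\mathbb R$ convex and lower semicontinuous. The generalized $f$-projection $\Pi^f_Kx_0$ minimizes $G(\cdot,Jx_0)$ over $K$. Their theorem states that $x_n\to\Pi^f_\Omega x_0$ when $\operatorname{dom}S\subset C$, $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$, $\limsup\beta_n<1$ and $0<r_n\to\infty$. The inertial term is included to gain speed, but no rate is given.

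We measure accuracy by the distance from $(x,0)$ to the two graphs:
$$\operatorname{res}_S(x)=\inf_{(y,v)\in S}\max\{\|x-y\|,\|v\|\},\qquad \operatorname{res}(x)=\max_{i=1,2}\operatorname{res}_{S_i}(x).$$
In a Hilbert space, $\operatorname{res}_S(x)$ is equivalent to $\|x-J_1^Sx\|$. For the normal cone $N_K$ of a closed convex set $K$, it equals $\operatorname{dist}(x,K)$.

For one operator on a Hilbert space and a fixed parameter, the optimal rate is $1/n$, by Lieder [4], Kim [5], and Park and Ryu [6]. Recent work treats adaptive methods [7], variable parameters [8] and zeros of finite sums [9]. These results concern a single inclusion. For one operator, a large parameter removes the difficulty: if $S$ has a zero of norm at most $R$, then the single call $y=J_r^S0$ gives $\operatorname{res}_S(y)\le R/r$.

Motivated by the inertial term and the hypothesis $r_n\to\infty$ in (3), we show that problem (1) has two separate costs. Suppose that $\operatorname{dist}(0,\Omega)\le R$, and put
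$$\kappa_p=\min\Big\{1,\frac12+\frac1p\Big\}.$$

1. In every infinite-dimensional $E$, a deterministic method whose parameters sum to at most $T$ has worst-case residual at least $R/(45\sqrt{T+2})$, whatever its number of calls (Theorem 3.4).
2. In $L_p(0,1)$, a deterministic method with $N$ calls has worst-case residual at least $RN^{-\kappa_p}/16$, whatever its parameters (Theorem 3.5).
3. In $L_p$, one algorithm attains both bounds up to constants (Theorem 3.2). It can be combined with any strongly convergent method without changing the limit (Theorem 3.3).

We also find the best exponent valid in all $q$-uniformly convex and $s$-uniformly smooth spaces.

Several tools are borrowed. Our inner iteration combines Nemirovski's mirror-prox step [10] with the predictor-corrector multiplier method of Chen and Teboulle [11]. In Hilbert space, the upper bound needs only such standard methods. For $p<2$ we use a kernel that couples primal and dual variables, an idea used by Sherman [12]. Our kernel is a variant of the Bellman function of Nazarov and Treil [13]. The lower bounds use the resisting oracle technique of Nemirovsky and Yudin [14], and Theorem 3.5 also uses the sparsity obstruction known from conditional gradient methods [15]. For $p\ge2$, the number $2\kappa_p$ is the known exponent for smooth convex minimization over $\ell_p$-balls with a gradient oracle [16]. To our knowledge, the lower bounds for (1) and the exponent $1$ for $p<2$ are new.

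## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth. For a convex Gâteaux differentiable function $H$, write
$$D_H(a,b)=H(a)-H(b)-\langle a-b,\nabla H(b)\rangle .$$
We write $D$ for the Bregman distance of $\frac12\|\cdot\|^2$, so $2D$ is Alber's functional $\phi$. It satisfies
$$\langle y-w,Jx-Jy\rangle=D(w,x)-D(w,y)-D(y,x). \tag{4}$$
The generalized projection $\Pi_Kx$ minimizes $D(\cdot,x)$ over a nonempty closed convex set $K$. It is the resolvent of $N_K$ for every $r>0$.

The upper bounds are proved in two cases.

- **(I)** $E$ is $q$-uniformly convex and $s$-uniformly smooth, $1<s\le2\le q<\infty$, and $\kappa=1+\frac1q-\frac1s$.
- **(II)** $E=L_p$ with $1<p<2$, and $q=2$, $s=p$, $\kappa=1$.

For $p\ge2$, the space $L_p$ belongs to (I) with $q=p$ and $s=2$. Thus $\kappa=\kappa_p$ is available for every $p$. Define $m$ by $1/m=\kappa-1/q$. Then $m=s/(s-1)$ in (I) and $m=2$ in (II). The letters $c,M$ denote positive constants that depend only on $E$ and these exponents.

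**Definition 2.1.** A *call* $(i,r,x)$ returns $y=J_r^{S_i}x$, and hence $v=(Jx-Jy)/r\in S_iy$. Its *cut* is the set $\{w:\langle y-w,v\rangle\ge0\}$, which contains $\Omega$. A *deterministic method* chooses each call, and finally an output point, as an arbitrary function of the previous answers. Computations that do not involve $S_1,S_2$ are not counted.

**Lemma 2.2** (see [17, 18] and [19, Proposition 2.9]). *In cases (I) and (II),*
$$c\|x-y\|^q\le D(y,x)\le M\|x-y\|^s\qquad(\|x\|,\|y\|\le5). \tag{5}$$
*In case (I), the Bregman distance of $\|\cdot\|^m$ on $E^*$ between $\lambda'$ and $\lambda$ is at least $c\|\lambda'-\lambda\|^m$.*

**Lemma 2.3.** *Let $S$ be maximal monotone, $x\in\operatorname{conv}\operatorname{dom}S$ and $t>0$. There is $(w,w^*)\in S$ with $\|w-x\|\le t$ and $\langle x-w,w^*\rangle\ge t\|w^*\|$.*

*Proof.* Let $B$ be the closed ball with centre $x$ and radius $t$. The closure of $\operatorname{dom}S$ is convex [20], so $\operatorname{dom}S$ meets the interior of $B$. Hence $S+N_B$ is maximal monotone, and it is surjective because its domain is bounded [21]. Choose $(w,w^*)\in S$ with $-w^*\in N_B(w)$. Then $\langle b-w,w^*\rangle\ge0$ for all $b\in B$. Minimizing over $b$ gives the claim. ∎

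The next lemma supplies the kernel for $p<2$.

**Lemma 2.4.** *Let $1<p<2$, $p'=p/(p-1)$, $\gamma=1-2/p'$ and $U(a,b)=|a|^p+|b|^{p'}$. For a sufficiently large $A=A(p)$, the function*
$$\psi(a,b)=A\,U(a,b)+b^2U(a,b)^\gamma$$
*is convex and $C^1$ on $\mathbb R^2$, and*
$$D_\psi\big((a+h,b+\mu),(a,b)\big)\ge c\big(\mu^2|a|^{2-p}+|\mu|^{p'}\big). \tag{6}$$

*Proof.* Put $\psi_0=b^2U^\gamma$. We have $0<\gamma<1$, $b^2\le U^{1-\gamma}$ and $U^\gamma\ge|a|^{2-p}$. Differentiation gives
$$|\partial_a\psi|\le M|a|^{p-1},\qquad|\partial_b\psi|\le MU^{1/p}, \tag{7}$$
so $\psi$ is $C^1$, including at the origin. For $a\ne0$, discarding nonnegative terms in the first two derivatives below, we find
$$\begin{aligned}\partial_{aa}\psi_0&\ge-b^2U^{\gamma-2}U_a^2\ge-p^2|a|^{p-2},\\ \partial_{bb}\psi_0&\ge2U^\gamma-b^2U^{\gamma-2}U_b^2\ge2U^\gamma-p'^2|b|^{p'-2},\\ |\partial_{ab}\psi_0|&\le M|b|U^{\gamma-1}|a|^{p-1}\le MU^{\gamma/2}|a|^{(p-2)/2}.\end{aligned}$$
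In the direction $(h,\mu)$, the mixed term of the Hessian is therefore at least $-U^\gamma\mu^2-M^2|a|^{p-2}h^2$. For large $A$, this yields
$$\nabla^2\psi(a,b)[(h,\mu),(h,\mu)]\ge\big(|a|^{2-p}+|b|^{p'-2}\big)\mu^2.$$
On a segment starting at a point with $a\ne0$, the function $\psi$ is $C^1$, and it is $C^2$ except at one point at most. By Taylor's formula, the left side of (6) is at least
$$\mu^2\int_0^1(1-t)\big(|a+th|^{2-p}+|b+t\mu|^{p'-2}\big)\,dt.$$
For $\alpha>0$, homogeneity and compactness give $\int_0^1(1-t)|a+th|^\alpha dt\ge c_\alpha(|a|+|h|)^\alpha$. This proves (6) for $a\neq0$, and continuity gives it for $a=0$. Convexity follows from (6). ∎

We write points of $E\times E\times E^*$ as $\omega=(x_1,x_2,\lambda)$, and set
$$W=\{\omega:\tfrac12\le\|x_1\|,\|x_2\|\le\tfrac32,\ \|\lambda\|\le1\}.$$

**Lemma 2.5.** *Assume (I) or (II), and let $0<\eta\le1$. There is a continuous, convex, Gâteaux differentiable function $H$ on $E\times E\times E^*$ with the following properties for all $\omega,\omega'\in W$.*

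*(a) $D(x_1',x_1)+D(x_2',x_2)\le\frac12D_H(\omega',\omega)$.*

*(b) If $\|y\|\le5$ and $i\in\{1,2\}$, then*
$$|\langle y-x_i,\lambda'-\lambda\rangle|\le\tfrac12D(y,x_i)+\tfrac18D_H(\omega',\omega)+\eta.$$
*If also $\|y\|\ge\frac12$, the same holds with $D(x_i,y)$ in place of $D(y,x_i)$.*

*(c) If $\|z\|=1$, then, with $M$ independent of $\eta$,*
$$D_H(\omega,(z,z,0))\le M\big(\|x_1-z\|^s+\|x_2-z\|^s+(\eta^{\kappa-1}\|\lambda\|)^m\big).$$

*Proof.* Write $h=y-x_i$ and $\mu=\lambda'-\lambda$. Let $A'\ge2$ be a large constant.

*Case (I).* Take
$$H(\omega)=A'\Big(\tfrac12\|x_1\|^2+\tfrac12\|x_2\|^2+(\eta^{\kappa-1}\|\lambda\|)^m\Big).$$
Property (a) is immediate, and (c) follows from (5). Since $\frac1q+\frac1m+(1-\kappa)=1$, the weighted arithmetic-geometric mean inequality gives, for every $t>0$,
$$\|h\|\|\mu\|\le t\|h\|^q+t^{-m/q}(\eta^{\kappa-1}\|\mu\|)^m+\eta.$$
Choose $t$ small and then $A'$ large. Lemma 2.2 gives both forms of (b).

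*Case (II).* Take
$$H(\omega)=A'\sum_{i=1}^2\Big(\tfrac12\|x_i\|^2+\int\psi(x_i,\lambda)\Big).$$
It is continuous and Gâteaux differentiable by (7), and (a) follows from the convexity of $\psi$.

The function $\psi_0$ and its gradient vanish when $b=0$. The Bregman distance of the $i$th integral at $(z,0)$ is therefore at most
$$M\|x_i-z\|^p+A\|\lambda\|^{p'}+\int\lambda^2U(x_i,\lambda)^\gamma\le M\big(\|x_i-z\|^p+\|\lambda\|^2\big),$$
by Hölder's inequality. Together with (5), this proves (c).

For (b), put $Q=\int h^2(|x_i|+|h|)^{p-2}$, with integrand zero where $h=0$. The convexity of $t\mapsto t^{2/p}$ and Taylor's formula for $|\cdot|^p$ give
$$D(y,x_i)\ge\tfrac{p-1}2\|x_i\|^{2-p}Q,\qquad D(x_i,y)\ge\tfrac{p-1}2\|y\|^{2-p}Q.$$
Apply Young's inequality with exponents $2,2$ where $|h|\le|x_i|$, and with exponents $p,p'$ elsewhere. For every $t>0$ we obtain a constant $M_t$ such that
$$\int|h\mu|\le tQ+M_t\int\big(\mu^2|x_i|^{2-p}+|\mu|^{p'}\big).$$
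Choose $t$ small and then $A'$ large, and use (6). ∎

## 3. Complexity and Strong Convergence Theorems

Assume (I) or (II) until Theorem 3.4, and fix $r\ge1$. We first define a procedure $\mathcal A(z,\delta,\varepsilon)$ for $z\ne0$, $0<\delta\le\delta_0$ and $0<\varepsilon\le\delta\|z\|$. The constants $\delta_0\le\frac12$ and $M_0\ge1$ are fixed in Lemma 3.1.

Replacing $S_i$ by $\rho^{-1}S_i(\rho\,\cdot)$ divides points and residuals by $\rho$ and leaves resolvent parameters unchanged. It is therefore enough to define the procedure when $\|z\|=1$. Set
$$\varrho=\delta^{s/q},\qquad N=\Big\lceil M_0\Big(\big(\tfrac\varrho\varepsilon\big)^{1/\kappa}+\tfrac{\varrho}{r\varepsilon^2}\Big)\Big\rceil,\qquad\eta=\frac{\varrho^q}N,\qquad\beta=\min\Big\{\frac{r\varepsilon}8,\ \eta^{1-\kappa}\varrho^{q/m}\Big\}. \tag{8}$$
Note that $\varepsilon\le\delta\le\varrho\le1$ and $\beta\le1$. Let $H$ be given by Lemma 2.5, and put
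$$X=\{\omega:\|x_1-z\|,\|x_2-z\|\le\tfrac12,\ \|\lambda\|\le\beta\}\subset W.$$
Let $\sigma_1=1$, $\sigma_2=-1$ and $\omega^0=(z,z,0)$. For $k=0,\dots,N-1$, compute
$$\begin{cases}\tilde\omega^k\in\operatorname*{argmin}\limits_{\omega\in X}\big\{\langle x_1^k-x_2^k,\lambda\rangle+D_H(\omega,\omega^k)\big\},\\[1mm] y_i^k=J_r^{S_i}J^{-1}\big(J\tilde x_i^k+\sigma_i\tilde\lambda^k\big),\qquad i=1,2,\\[1mm] \omega^{k+1}\in\operatorname*{argmin}\limits_{\omega\in X}\big\{\sum_i\langle x_i,J\tilde x_i^k-Jy_i^k\rangle+\langle y_1^k-y_2^k,\lambda\rangle+D_H(\omega,\omega^k)\big\}.\end{cases} \tag{9}$$
The minimizers exist because $X$ is weakly compact. The procedure makes $2N$ calls and returns
$$\bar x=\tfrac12(\bar y_1+\bar y_2),\qquad\text{where }\ \bar y_i=\frac1N\sum_{k=0}^{N-1}y_i^k.$$

**Lemma 3.1.** *There are constants $\delta_0,M_0,M_1$ with the following property. If some $w$ with $\|w-z\|\le\delta\|z\|$ belongs to all cuts generated by $\mathcal A(z,\delta,\varepsilon)$, then*
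$$\operatorname{res}(\bar x)\le\varepsilon,\qquad\|\bar x-z\|\le M_1\delta^{s/q}\|z\|.$$

*Proof.* Let $\|z\|=1$. Define $v_i^k\in S_iy_i^k$ by $rv_i^k=J\tilde x_i^k+\sigma_i\tilde\lambda^k-Jy_i^k$. The inequality $\langle y_i^k-w,v_i^k\rangle\ge0$ gives $\|y_i^k\|^2\le4\|y_i^k\|+\frac{15}4$, so $\|y_i^k\|\le5$.

*Step 1: the basic estimate.* Fix $k$, omit this index from $\tilde\omega,y_i,v_i$, and write $\omega^+=\omega^{k+1}$. Let $\ell$ and $g$ be the linear functionals in the first and third lines of (9). For $\omega\in X$, the optimality conditions give
$$\begin{aligned}g(\omega^+-\omega)&\le D_H(\omega,\omega^k)-D_H(\omega,\omega^+)-D_H(\omega^+,\omega^k),\\ \ell(\tilde\omega-\omega^+)&\le D_H(\omega^+,\omega^k)-D_H(\omega^+,\tilde\omega)-D_H(\tilde\omega,\omega^k).\end{aligned} \tag{10}$$
Define
$$L_k(\omega):=g\big((y_1,y_2,\tilde\lambda)-\omega\big)=r\sum_i\langle y_i-x_i,v_i\rangle+\langle x_1-x_2,\tilde\lambda\rangle-\langle y_1-y_2,\lambda\rangle. \tag{11}$$
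Then $L_k(\omega)=g(\omega^+-\omega)+\ell(\tilde\omega-\omega^+)+I_1+I_2$, where
$$I_1=\sum_i\langle y_i-x_i^+,J\tilde x_i-Jy_i\rangle,\qquad I_2=\sum_i\sigma_i\langle y_i-x_i^k,\tilde\lambda-\lambda^+\rangle.$$
By (4) and Lemma 2.5(a),
$$I_1\le\tfrac12D_H(\omega^+,\tilde\omega)-\sum_iD(y_i,\tilde x_i).$$
Write $y_i-x_i^k=(y_i-\tilde x_i)-(x_i^k-\tilde x_i)$, and apply the two forms of Lemma 2.5(b) at $\tilde\omega$. This gives
$$I_2\le\tfrac12\sum_i\big(D(y_i,\tilde x_i)+D(\tilde x_i,x_i^k)\big)+\tfrac12D_H(\omega^+,\tilde\omega)+4\eta.$$
Combining these estimates with (10) and using (a) again, we get
$$L_k(\omega)+d_k\le D_H(\omega,\omega^k)-D_H(\omega,\omega^{k+1})+4\eta,$$
where $d_k=\frac12\sum_i\big(D(y_i^k,\tilde x_i^k)+D(\tilde x_i^k,x_i^k)\big)$.

We have $N\eta=\varrho^q$ and $(\eta^{\kappa-1}\beta)^m\le\varrho^q$. Summation and Lemma 2.5(c) give, for $n\le N$ and $\omega\in X$,
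$$\sum_{k<n}\big(L_k(\omega)+d_k\big)+D_H(\omega,\omega^n)\le M\big(\|x_1-z\|^s+\|x_2-z\|^s+\varrho^q\big). \tag{12}$$
Here $M$ does not depend on $\delta_0$ or $M_0$.

*Step 2: the answers stay near $z$.* Take $\omega=(w,w,0)$. Then $L_k(\omega)\ge0$, and the right side of (12) is at most $3M\varrho^q$. Thus $D(y_i^k,\tilde x_i^k)$, $D(\tilde x_i^k,x_i^k)$ and $D(w,x_i^k)$ are all bounded by a constant times $\varrho^q$. By (5),
$$\|y_i^k-z\|\le M_1\varrho.$$
This proves the second assertion. Fix $\delta_0$ so that $(M_1+1)\delta_0^{s/q}\le\frac12$.

*Step 3: the two averages are close.* Take $\omega=(w,w,\lambda)$ with $\|\lambda\|=\beta$ and $\langle\bar y_1-\bar y_2,\lambda\rangle=-\beta\|\bar y_1-\bar y_2\|$. By (8), (11) and (12),
$$\|\bar y_1-\bar y_2\|\le\frac{3M\varrho^q}{N\beta}=3M\max\Big\{\frac{8\varrho^q}{Nr\varepsilon},\ \frac{\varrho}{N^\kappa}\Big\}\le\varepsilon,$$
provided that $M_0$ is large.

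*Step 4: the residual.* Lemma 2.3 gives $(w_i,w_i^*)\in S_i$ with
$$\|w_i-\bar y_i\|\le\frac\varepsilon2,\qquad\langle\bar y_i-w_i,w_i^*\rangle\ge\frac\varepsilon2\|w_i^*\|.$$
Then $\|w_i-z\|\le(M_1+1)\varrho\le\frac12$, so $(w_1,w_2,0)\in X$. Also $\|w_1-w_2\|\le2\varepsilon$. By monotonicity,
$$L_k(w_1,w_2,0)\ge r\sum_i\langle y_i^k-w_i,w_i^*\rangle-2\varepsilon\beta.$$
Average over $k$ and use (12). For large $M_0$,
$$\frac{r\varepsilon}2\big(\|w_1^*\|+\|w_2^*\|\big)\le\frac{r\varepsilon^2}4+\frac{M\varrho}N\le\frac{r\varepsilon^2}2.$$
Hence $\|w_i^*\|\le\varepsilon$. Since $\|\bar x-w_i\|\le\varepsilon$, we conclude that $\operatorname{res}(\bar x)\le\varepsilon$. ∎

The point $w$ in Lemma 3.1 need not be a solution. The hypothesis can therefore be checked by a projection onto the cuts.

**Theorem 3.2.** *Assume (I) or (II). Let $S_1,S_2$ be maximal monotone with $\operatorname{dist}(0,\Omega)\le R$, and let $r\ge1$ and $\varepsilon>0$. Compute $J_r^{S_1}0$ and $J_r^{S_2}0$. If both have norm at most $\varepsilon$, return $0$. Otherwise let $C_0$ be the intersection of their cuts, put $z_0=\Pi_{C_0}0$, and iterate*
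$$\begin{cases}\bar x_n=\mathcal A(z_n,\delta_0,\delta_0\varepsilon),\\ C_{n+1}=C_n\cap\{\text{all cuts of this run}\},\\ z_{n+1}=\Pi_{C_{n+1}}0,\\ \text{return }\bar x_n\text{ if }\|z_{n+1}-z_n\|\le\delta_0\|z_n\|.\end{cases} \tag{13}$$
*This algorithm does not use $R$. It returns a point of residual at most $\varepsilon$ after at most*
$$2+M\Big(\Big(\frac R\varepsilon\Big)^{1/\kappa}+\frac{R^2}{r\varepsilon^2}\Big) \tag{14}$$
*calls, all with parameter $r$.*

*Proof.* Put $y_i=J_r^{S_i}0$, so that $-Jy_i/r\in S_iy_i$. If both norms are at most $\varepsilon$, then $\operatorname{res}(0)\le\varepsilon$ because $r\ge1$.

Otherwise, every $w\in C_0$ satisfies $\langle w,Jy_i\rangle\ge\|y_i\|^2$ for both $i$, so $\|z_0\|>\varepsilon$. Since $\Omega\subset C_{n+1}\subset C_n$, we have $\varepsilon<\|z_n\|\le R$. In particular, all runs are well defined. If the algorithm stops, Lemma 3.1 applies with $w=z_{n+1}$.

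Suppose that it does not stop at step $n$. Since $\langle z_{n+1}-z_n,Jz_n\rangle\ge0$,
$$\|z_{n+1}\|^2-\|z_n\|^2\ge2D(z_{n+1},z_n).$$
Either $\|z_{n+1}\|>5\|z_n\|$, or (5) and homogeneity bound the right side below by $c\delta_0^q\|z_n\|^2$. In both cases $\|z_{n+1}\|\ge(1+c)\|z_n\|$ for some constant $c>0$. The algorithm therefore terminates.

By (8), run $n$ uses at most $M\big((\|z_n\|/\varepsilon)^{1/\kappa}+\|z_n\|^2/(r\varepsilon^2)\big)$ calls. Summing two geometric series gives (14). ∎

**Theorem 3.3.** *Assume (I) or (II). Let $z_j\to x^*\in\Omega$ strongly, with $\|z_j\|\le R$. Let $0<\varepsilon_j\to0$ and $r_j\ge1$. From $z_j$ one can compute a point $x_j$ such that*
$$\operatorname{res}(x_j)\le\varepsilon_j\quad\text{and}\quad x_j\to x^*\text{ strongly}.$$
*The computation of $x_j$ uses only the parameter $r_j$, and its number of calls obeys a bound of the form (14) with $\varepsilon=\varepsilon_j$ and $r=r_j$.*

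*Proof.* Consider the finitely many numbers $\delta=2^{-l}\delta_0$, $l=0,1,\dots$, with $\delta\|z_j\|\ge\varepsilon_j$. Run $\mathcal A(z_j,\delta,\varepsilon_j)$ for these values in increasing order. Accept the first run whose cuts have a common point within $\delta\|z_j\|$ of $z_j$, and let $x_j$ be its output. If no run is accepted, obtain $x_j$ from Theorem 3.2.

In either case $\operatorname{res}(x_j)\le\varepsilon_j$. Both terms of $N$ in (8) contain a positive power of $\delta$, and the first is at least $1$, which absorbs the rounding. The costs therefore sum geometrically to the stated bound.

Suppose that $x^*\ne0$. Since $x^*$ belongs to all cuts, a run passes the test whenever $\delta\|z_j\|\ge\|z_j-x^*\|$. For large $j$, some run is thus accepted with
$$\delta\le\frac{2\max\{\varepsilon_j,\|z_j-x^*\|\}}{\|z_j\|}\longrightarrow0.$$
Lemma 3.1 gives $x_j-z_j\to0$.

If $x^*=0$, an accepted run gives $\|x_j\|\le2\|z_j\|$, while Theorem 3.2 returns $0$. Again $x_j\to x^*$. ∎

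We now turn to lower bounds. In both of them, the second operator is fixed in advance and may be known to the method. For a closed subspace $Y$, it can be either of
$$S_2=\partial\big(R\operatorname{dist}(\cdot,Y)\big),\qquad S_2=N_Y. \tag{15}$$
Outside $Y$, the subgradients of $R\operatorname{dist}(\cdot,Y)$ have norm $R$. Hence both choices satisfy
$$S_2^{-1}0=Y,\qquad\operatorname{res}_{S_2}(x)\ge\min\{R,\operatorname{dist}(x,Y)\}. \tag{16}$$

Calls to $S_2$ are answered truthfully, and $S_1$ is constructed while the method runs. We stop the method, with output $0$, if it becomes undefined or would exceed its budget. This convention is harmless, because the answers will be those of an admissible instance.

**Theorem 3.4.** *Let $E$ be infinite-dimensional, uniformly convex and uniformly smooth, and let $R,T>0$ and $N\in\mathbb N$. Consider a deterministic method with at most $N$ calls, whose adaptively chosen parameters sum to at most $T$. There are a maximal monotone $S_1$ and an operator $S_2$ of the form (15), with $\operatorname{dist}(0,\Omega)\le R$, for which the output $\hat x$ satisfies*
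$$\operatorname{res}(\hat x)\ge\frac{R}{45\sqrt{T+2}}.$$

*Proof.* By scaling, let $R=2$. Put
$$\tau=\frac1{9(T+2)},\qquad a=2\sqrt\tau,\qquad\eta=\frac\tau{N+1}.$$

*Step 1: an almost Euclidean subspace.* For every $\gamma\in(0,1)$, Dvoretzky's theorem gives a subspace $Z$ of dimension $3N+3$ and a Euclidean norm on it with $|y|\le\|y\|\le(1+\gamma)|y|$. Identify $Z^*$ with $Z$ by the inner product, and write $J_Zy=(Jy)|_Z$. For $|y|\le2$ and $|h|=\sqrt\gamma$, convexity gives
$$\langle h,J_Zy\rangle\le\tfrac12\|y+h\|^2-\tfrac12\|y\|^2\le\langle h,y\rangle+O(\gamma).$$
Hence $|J_Zy-y|=O(\sqrt\gamma)$. Choose $\gamma$ so that
$$|J_Zy-y|\le\frac{\eta}{\sqrt{\tau(N+1)}}\qquad(|y|\le2). \tag{17}$$
Fix $g\in Z$ with $|g|=1$, and let $Y$ be its orthogonal complement in $Z$.

*Step 2: the answers.* Suppose that the $k$th call to $S_1$ has argument $x_k$ and parameter $r_k$. Put $u_k=(Jx_k)|_Z$, $F_k=J_Z$ and $\rho_k=r_k+\frac1{N+1}$. Choose $e_k\in Y$, with $|e_k|^2=\tau/\rho_k$, orthogonal to $u_1,\dots,u_k$, to $e_1,\dots,e_{k-1}$, and to the previous answers $y_1,\dots,y_{k-1}$.

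For a probability vector $\theta\in\mathbb R^k$, let $y(\theta)$ solve
$$F_ky+r_k\Big(\sum_l\theta_le_l+(\langle y,g\rangle-a)g+\nu y\Big)=u_k, \tag{18}$$
where $|y|\le2$, $\nu\ge0$, and $\nu=0$ unless $|y|=2$. This is the optimality condition for a strictly convex function on a ball. Thus $y(\theta)$ exists, is unique and depends continuously on $\theta$. Define
$$s_l(\theta)=\langle y(\theta),e_l\rangle-\tau\sum_j\operatorname{sgn}(l-j)\theta_j-l\eta.$$
By Brouwer's theorem, a continuous variational inequality on a simplex has a solution. So there is $\theta^k$ with
$$\sum_l\theta_l^ks_l(\theta^k)=\max_{l\le k}s_l(\theta^k). \tag{19}$$
Answer the call with $y_k=y(\theta^k)$. Let $\nu_k$ be the multiplier in (18), and write
$$s_l^k=s_l(\theta^k),\qquad b_k=\sum_l\theta^k_le_l,\qquad t_k=\langle y_k,g\rangle,\qquad v_k=b_k+(t_k-a)g+\nu_ky_k.$$

When the method stops, let $x'$ be the point of $Y$ nearest to $\hat x$. Perform one further step, with index $n\le N+1$, using $u_n=x'$, $r_n=1$ and $F_n=I$. Then $\sum_{k\le n}\rho_k\le T+2$.

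*Step 3: monotonicity.* Extend each $\theta^k$ by zeros, and define $s_l^k$ by the same formula for all $l\le n$. Pairing (18) with $e_k$ and using (17) gives
$$(1+r_k\nu_k)\langle y_k,e_k\rangle\ge-\tau\theta_k^k-\eta.$$
Hence $s_k^k\ge-\tau-(k+1)\eta$. For $l>k$, orthogonality gives $s_l^k=-\tau-l\eta\le s_k^k$. The maximum in (19) may therefore be taken over all $l\le n$.

It follows that $\sum_l(\theta_l^k-\theta_l^j)(s_l^k-s_l^j)\ge0$. Because the matrix $(\operatorname{sgn}(l-j))$ is skew-symmetric, this inequality and (19) yield
$$\langle y_k-y_j,b_k-b_j\rangle\ge0,\qquad\langle y_k,b_k\rangle\ge-\tau-k\eta\ge-2\tau. \tag{20}$$
The other two terms of $v_k$ are values of monotone operators at $y_k$. Thus the pairs $(y_k,v_k)$ form a monotone set.

Put $w=-3\sum_l\rho_le_l\in Y$. Then $|w|^2=9\tau\sum_l\rho_l\le1$ and $\langle w,b_k\rangle=-3\tau$. Since $t_k(t_k-a)\ge-\tau$,
$$\langle y_k-w,v_k\rangle\ge\tau+t_k(t_k-a)+\nu_k\langle y_k-w,y_k\rangle\ge0.$$

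For $k<n$, extend $v_k$ to $E$ by $\tilde v_k=(Jx_k-Jy_k)/r_k$. Extend $v_n$ by the Hahn–Banach theorem, with $\|\tilde v_n\|\le|v_n|$. Let $S_1$ be a maximal monotone extension of
$$\{(y_k,\tilde v_k):k\le n\}\cup\{(w,0)\}.$$
Resolvents are single-valued, so all answers are correct for $S_1$. Moreover, $w\in\Omega$ and $\|w\|\le2$.

*Step 4: the residual.* Since $y_n+v_n=x'\in Y$, we have $t_n=a/(2+\nu_n)$ and $\langle v_n,g\rangle=-t_n$. If $\nu_n\le1$, then $|v_n|\ge a/3$. If $\nu_n>1$, then $|y_n|=2$, and (20) gives $2|v_n|\ge\langle y_n,v_n\rangle\ge4-3\tau$. So $|v_n|\ge a/3$ in both cases.

Suppose that $\operatorname{res}(\hat x)<\xi:=a/15$. By (16), $\|\hat x-x'\|<\xi$. There is therefore $(y,v)\in S_1$ with $\|y-x'\|<2\xi$ and $\|v\|<\xi$. Monotonicity gives
$$0\le\langle y_n-y,\tilde v_n-v\rangle\le-|v_n|^2+4\xi|v_n|+2\xi^2.$$
This is impossible, since $|v_n|\ge5\xi$. Finally, $\xi=R/(45\sqrt{T+2})$. ∎

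**Theorem 3.5.** *Let $1<s\le2\le q<\infty$, and suppose that $E$ contains an isometric copy of $Z=\ell_s\oplus_q\ell_s$. Let $R>0$. Consider a deterministic method with at most $N\ge1$ calls and unrestricted parameters. There is a polytope $K$ such that, for $S_1=N_K$ and $S_2$ as in (15) with $Y=\ell_s\oplus0$, we have $\operatorname{dist}(0,\Omega)\le R$ and*
$$\operatorname{res}(\hat x)\ge\frac R{16}\,N^{-(1+1/q-1/s)}.$$

*Proof.* Let $R=4$. By adding calls, assume that exactly $N$ are made to $S_1$. Put $\alpha=N^{-1/s}$, $\beta=N^{-1/q}$ and $\kappa=1+\frac1q-\frac1s$. Split $\mathbb N$ into infinite sets $I_0,\dots,I_{N+1}$, and fix a unit vector $e_0\in\ell_s$ supported on $I_0$.

Let $x_k$ be the argument of the $k$th call to $S_1$. Choose unit vectors $e_k,g_k\in\ell_s$ supported on $I_k$ such that $Jx_1,\dots,Jx_k$ vanish at $(e_k,0)$ and $(0,g_k)$. Define
$$V_k=\big(e_0+\alpha(2e_1+\dots+2e_{k-1}+e_k),\ \beta g_k\big).$$
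Answer with the generalized projection of $x_k$ onto $\operatorname{conv}\{V_1,\dots,V_k\}$.

At the end, let $(x',0)$ be the point of $Y$ nearest to $\hat x$. Write $j(y)=|y|^{s-1}\operatorname{sgn}y$, coordinatewise. Choose a unit vector $e_*$ supported on $I_{N+1}$ such that all $Jx_k$ vanish at $(e_*,0)$. Choose its sign so that $\langle x',j(e_*)\rangle\le0$. Put
$$V_{N+1}=\Big(e_0+2\alpha\sum_{k=1}^Ne_k+e_*,\ 0\Big),\qquad K=\operatorname{conv}\{V_1,\dots,V_{N+1}\}.$$
Then $V_{N+1}\in\Omega$ and $\|V_{N+1}\|=(2+2^s)^{1/s}\le4$.

We show that the $k$th answer $y=(y',y'')$ equals $\Pi_Kx_k$. On $Z$,
$$Jy=\|y\|^{2-q}\big(\|y'\|^{q-s}j(y'),\ \|y''\|^{q-s}j(y'')\big),$$
and $\|y'\|\ge1$, $\|y''\|\le\beta$. Let $\theta$ be the weight of $V_k$ in $y$. For $l>k$, the vector $V_l-V_k$ is the sum of $(\alpha e_k,-\beta g_k)$ and terms supported on later blocks. It is annihilated by $Jx_k$. Therefore
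$$\begin{aligned}\langle V_l-V_k,Jy-Jx_k\rangle&=\|y\|^{2-q}\theta^{s-1}\big(\|y'\|^{q-s}\alpha^s-\|y''\|^{q-s}\beta^s\big)\\&\ge\|y\|^{2-q}\theta^{s-1}(\alpha^s-\beta^q)=0.\end{aligned}$$
By construction, $\langle V_l-y,Jy-Jx_k\rangle\ge0$ for $l\le k$. The last display extends this inequality to all $l$. Thus $y=\Pi_Kx_k$.

Now let $y\in K$ have weights $\theta_1,\dots,\theta_{N+1}$. Then
$$\|y'-x'\|\ge\langle y'-x',j(e_*)\rangle\ge\theta_{N+1},$$
$$\|y''\|=\beta\Big(\sum_{k\le N}\theta_k^s\Big)^{1/s}\ge(1-\theta_{N+1})N^{-\kappa}.$$
Hence $\operatorname{dist}((x',0),K)\ge\frac12N^{-\kappa}$. So $\hat x$ is at distance at least $\frac14N^{-\kappa}$ from $K$ or from $Y$, and (16) finishes the proof. ∎

Let $\mathcal N_E(R,\varepsilon,r)$ be the least number of calls, all with parameters at most $r$, with which a deterministic method guarantees $\operatorname{res}\le\varepsilon$ for every pair satisfying $\operatorname{dist}(0,\Omega)\le R$.

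**Corollary 3.6.** *Let $E=L_p(0,1)$, $1<p<\infty$, $r\ge1$ and $0<\varepsilon\le R/100$. With constants depending only on $p$,*
$$\mathcal N_E(R,\varepsilon,r)\asymp\Big(\frac R\varepsilon\Big)^{1/\kappa_p}+\frac{R^2}{r\varepsilon^2}.$$
*With $r=(R/\varepsilon)^{2-1/\kappa_p}$, algorithm (13) has the optimal order both for the number of calls and for the sum of the parameters.*

*Proof.* The upper bound is Theorem 3.2. Theorem 3.4 shows that the parameter budget must be at least $c(R/\varepsilon)^2$, so $r\mathcal N_E\ge c(R/\varepsilon)^2$.

Independent Gaussian variables span an isometric copy of $\ell_2=\ell_2\oplus_2\ell_2$ in $L_p(0,1)$. Two such copies on disjoint intervals span $\ell_2\oplus_p\ell_2$. Theorem 3.5, with $s=2$ and $q=\max\{2,p\}$, gives $\mathcal N_E\ge c(R/\varepsilon)^{1/\kappa_p}$. For the stated $r$, the two terms in (14) coincide, and the parameters sum to $O((R/\varepsilon)^2)$. ∎

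**Corollary 3.7.** *Let $1<s\le2\le q<\infty$ and $E=L_s(0,1)\oplus_qL_s(0,1)$. For $r\ge1$ and $0<\varepsilon\le R/100$, with constants depending only on $q$ and $s$,*
$$\mathcal N_E(R,\varepsilon,r)\asymp\Big(\frac R\varepsilon\Big)^{1/(1+1/q-1/s)}+\frac{R^2}{r\varepsilon^2}.$$
*Thus the exponent in case (I) cannot be improved for that class of spaces.*

*Proof.* This space is $q$-uniformly convex and $s$-uniformly smooth [22], and it contains $\ell_s\oplus_q\ell_s$ isometrically. Apply Theorems 3.2, 3.4 and 3.5. ∎

**Remark 3.8.** For $1<p<2$, the spaces $L_p(0,1)$ and $L_p(0,1)\oplus_2L_p(0,1)$ are isomorphic and have the same power types of convexity and smoothness. With unrestricted parameters, their optimal rates are nevertheless $N^{-1}$ and $N^{-(3/2-1/p)}$, respectively.

## 4. Application

In this section $E=L_p(0,1)$ with $1<p<\infty$.

### 4.1. Maximal monotone operator and generalized mixed equilibrium problem

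Let $\Phi:C\to E^*$ be continuous and monotone, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $\Psi$ be a monotone bifunction that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Then $\Gamma$ in (2) has these same properties. By [23], the operator
$$S_2x=\{v\in E^*:\Gamma(x,y)\ge\langle y-x,v\rangle\ \ \forall y\in C\},\qquad x\in C,$$
is maximal monotone. Its zeros are the solutions of (2), and its resolvent is $T_r$.

Assume the hypotheses of [3] recalled after (3), and take $S_1=S$. Apply Theorem 3.3 to the sequence generated by (3), with $\varepsilon_j=2^{-j}$ and $r_j=2^{j(2-1/\kappa_p)}$. The resulting points converge strongly to $\Pi^f_\Omega x_0$. The $j$th point has residual at most $2^{-j}$ and is obtained after $O(2^{j/\kappa_p})$ calls in total.

The lower bounds also hold within this class. The first operator in (15) corresponds to $C=E$, $\Psi=0$, $\Phi=0$ and $\varphi=R\operatorname{dist}(\cdot,Y)$.

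### 4.2. The limit of inertial acceleration

Consider (3) with fixed starting points, any $f$, any deterministic rule for $\alpha_k$ and $\beta_k$, and parameters $r_k\le(k+1)^\theta$, where $\theta\ge0$. The point $x_n$ uses $2n$ calls, whose parameters sum to at most $2n^{1+\theta}$. By Theorems 3.4 and 3.5, for each $n$ there is an instance with $\operatorname{dist}(0,\Omega)\le R$ and
$$\operatorname{res}(x_n)\ge cR\,n^{-\min\{(1+\theta)/2,\ \kappa_p\}}.$$
Algorithm (13) attains this order with $O(n)$ calls of parameter $n^\theta$.

Thus no inertial rule improves on the worst-case order $n^{-1/2}$ when the parameters are bounded. Faster growth of the parameters improves the optimal exponent until $\theta=\min\{1,2/p\}$, and has no effect on it afterwards.

### 4.3. Convex feasibility by generalized projections

Let $K_1,K_2$ be closed convex sets with a common point of norm at most $R$, and take $S_i=N_{K_i}$. The resolvents do not depend on $r$, so the second term of (14) can be made negligible. Theorem 3.5 applies with $S_2=N_Y$. Hence, for $\varepsilon\le R/100$, the deterministic worst-case number of generalized projections needed to find a point within $\varepsilon$ of both sets is of order
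$$R/\varepsilon\quad(1<p\le2),\qquad(R/\varepsilon)^{2p/(p+2)}\quad(2\le p<\infty).$$

## 5. Conclusion

Corollary 3.6 determines, up to constants, the deterministic resolvent complexity in $L_p(0,1)$ of the common solution problem studied in [3]. It also gives a quantitative role to the condition $r_n\to\infty$. Unbounded parameters are necessary for any worst-case rate better than $n^{-1/2}$, and parameters of order $n^{\min\{1,2/p\}}$ suffice for the best possible rate.

The bounds concern the residual, and no rate is claimed for the distance to $\Omega$. They count resolvent calls only, with the auxiliary convex problems solved exactly. Randomized methods are not treated.
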